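# On the Complexity of Generative SPARQL without Candidate Coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative SPARQL adds to SPARQL an operator, `GenOp`, that binds variables to the outputs of a language model. Thapa and Staab bound its data complexity by PTIME and its combined complexity by PSPACE, under the hypothesis that a bounded candidate search returns exactly the declarative answers. We remove this hypothesis. We assume deterministic calls with polynomially many outputs of polynomial length, and we do not charge for inference or for normalizing terms. We then classify evaluation by three features of generative subpatterns: projecting variables away from one, joining two, and negating one. Under stratified semantics, with negation read against the previous stratum, patterns without such projections are in LOGSPACE in data complexity and PSPACE-complete in combined complexity, even if their dependencies are cyclic. Combined complexity becomes EXPTIME-complete with such projections and joins together, or with well-founded negation alone. When projection is combined with either of these, data complexity is EXPTIME-complete as well.

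## 1 Introduction

A SPARQL pattern maps an RDF graph to a set of partial solution mappings. Deciding whether a given mapping is an answer takes logarithmic space for a fixed pattern, and is PSPACE-complete when the pattern is part of the input (Pérez, Arenas, and Gutierrez 2009; Schmidt, Meier, and Lausen 2010).

Thapa and Staab (2026), cited below as TS, extend this algebra with `GenOp`. An occurrence of `GenOp` takes a mapping from a *context supply*, fills a prompt with its bindings, and extends the mapping by the parsed response. Feeding the answers of a pattern back into its supply leads to least-fixpoint, stratified, and well-founded semantics. Their complexity theorem (TS, Section 7) states that acyclic, stratified, and well-founded evaluation are in PTIME in data complexity and PSPACE-complete in combined complexity.

Besides bounded generation, that theorem assumes *finite candidate coverage and exactness*. For every strongly connected component of the dependency graph, validating a bounded set of proposed values must yield precisely the declarative answers. This replaces the fixpoint by an evaluation without iteration, and TS give no test for when it is legitimate. The two can differ already on their introductory query. It is a join containing a `GenOp` with placeholders, so its least fixpoint is empty, while validation accepts a mapping.

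We determine the cost of evaluation without this hypothesis. The following example shows that the cost depends on more than the dependency graph.

**Example 1.** Let $\mathcal G$ contain `:a0 a :Start` and a path `:a0 :next :a1`, `:a1 :next :a2`, and so on. Consider this pattern, with a model that always answers "yes".

```
{ ?x a :Start }
UNION { SELECT ?y { ?x :next ?y . GenOp("Is ?x a city?" AS ?t, M) } }
UNION { SELECT ?x { ?y :next ?x . GenOp("Is ?y a city?" AS ?t, M) } }
```

No prompt mentions `?t`, so the dependency graph has no edges. Nevertheless, fixpoint iteration walks along the whole path, one node per round, because each projection frees a variable for reuse. If the projections are deleted, iteration stops after two rounds, since a bound variable cannot be bound afresh.

**Contributions.**

(i) We bound the number of rounds in a stratum in terms of the number of *forgotten* variables, those projected away above a `GenOp`. If none is forgotten, $2k+1$ rounds suffice for $k$ variables (Theorem 1).

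(ii) A fixed pattern that is acyclic or forgets nothing needs only polynomially many model calls under each fixpoint semantics (Theorem 2). For these patterns, finiteness of the generated universe follows from finiteness of single calls.

(iii) In the cost model of Section 3, we classify evaluation for every combination of projection, joins, and negation over generative subpatterns (Theorem 3). This gives fragments in which the bounds of TS hold without coverage and exactness, and matching lower bounds in the other cases.

(iv) We bound the cost of self-support when all terms of the permitted length are candidates (Theorem 3, row 7).

## 2 Related Work

The closest work is that of TS, from which we take the language and its fixpoint constructions. Wu et al. (2026) run `GenOp` queries on incomplete knowledge graphs and measure the calls saved by planning. We know of no earlier classification of the language without coverage and exactness. Reutter, Soto, and Vrgoč (2015) add a different form of recursion to SPARQL, which derives triples through `CONSTRUCT`, and they single out a linear fragment.

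The gap between linear and nonlinear recursion is familiar from Datalog (Dantsin et al. 2001). Gottlob and Papadimitriou (2003) show that single-rule programs are EXPTIME-complete in combined complexity, and PSPACE-complete if linear. Our reductions use their idea of packing several relations into one recursive predicate. They also use alternating machines (Chandra, Kozen, and Stockmeyer 1981) and the simulation of positive recursion by two negations (Van Gelder 1989). The Datalog bounds do not transfer directly, because a Datalog rule can discard and permute arguments, whereas `GenOp` retains its entire context.

Finiteness under value invention has been studied for string transducers (Mecca and Bonner 1995) and for external atoms (Calimeri, Cozza, and Ianni 2007; Eiter et al. 2013). The acyclic half of Theorem 2 is a rank argument of the kind used there and for weak acyclicity (Fagin et al. 2005). Its other half permits arbitrary cycles through value invention.

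## 3 Syntax and Semantics

Patterns are built from basic graph patterns (BGPs) and occurrences $g=\mathtt{GenOp}(\pi(X),Y,\mathcal M)$ by the operators $\mathtt{Filter}_F$, $\mathtt{Proj}_L$, `Union`, `Join`, `Minus`, $\mathtt{Diff}_F$, and $\mathtt{Opt}_F$. The inputs $X$ and the outputs $Y\neq\emptyset$ are disjoint sets of variables. An occurrence is *active* if $X\ne\emptyset$. Filters are Boolean combinations of boundness and equality tests, evaluated as in TS. We abbreviate `Union`, `Join`, and `Minus` by $\cup$, $\bowtie$, and $-$.

**Instances.** An instance consists of a pattern $\mathcal P$, an RDF graph $\mathcal G$, a mapping $\mu$, and a length bound $\ell$ in unary. Let $n$ be its size and let $k=|\mathrm{var}(\mathcal P)|$. The task is to decide whether $\mu$ belongs to the value of $\mathcal P$.

Generated terms are strings over a fixed finite alphabet, typed apart from RDF terms. Let $U$ consist of the RDF terms in $\mathcal G$ or $\mathcal P$ and the generated terms of length at most $\ell$. Let $\Omega$ be the set of partial maps from $\mathrm{var}(\mathcal P)$ to $U$.

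We speak of *short terms* when instances are restricted to $\ell=O(\log n)$, and of *long terms* when $\ell$ is unrestricted. These two cases cover, respectively, the bounded length and the polynomial length mentioned by TS.

**Definition 1 (Environment).** An *environment* provides, for each instance:

1. for every occurrence $g$ and every $\theta:X\to U$, a set $O_g(\theta)$ of polynomially many maps from $Y$ to the generated terms in $U$;
2. for every variable $v$, an idempotent function $\mathrm{rep}_v:U\to U$.

Here $O_g(\theta)$ is the set of parsed responses to the instantiated prompt, with terms of length at most $\ell$. The similarity-class representatives of TS are one choice of $\mathrm{rep}_v$. *Exact matching* means that each $\mathrm{rep}_v$ is the identity. It arises when similarity is string equality and distinct typed terms have distinct lexicalizations.

**Cost model.** Like TS, we do not charge for inference or for finding representatives. Formally, we fix an environment computable in logarithmic space. For an arbitrary environment given as an oracle, the same algorithms prove the relativized upper bounds, with LOGSPACE and NL replaced by PTIME.

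**Graph patterns.** Two mappings are *compatible*, written $\mu_1\sim\mu_2$, if $\mathrm{rep}_v(\mu_1(v))=\mathrm{rep}_v(\mu_2(v))$ for every shared variable $v$. Their union $\mu_1\uplus\mu_2$ assigns this representative to each shared variable and keeps all other bindings.

To treat all semantics together, we evaluate with three supplies $A,B,C\subseteq\Omega$. They are read under no negation, under an odd number of negations, and under a positive even number of negations, respectively.

**Definition 2 (One pass).** The set $[\![Q]\!]^{A,B,C}$ is defined as follows.

1. A BGP has its usual value over $\mathcal G$.
2. An active occurrence $g$ has the value
$$\{\lambda\uplus\nu \mid \lambda\in A,\ X\subseteq\mathrm{dom}\,\lambda,\ \nu\in O_g(\lambda|_X),\ \lambda\sim\nu\}.$$
For an inactive occurrence, $A$ is replaced by $\{\emptyset\}$.
3. `Filter`, `Proj`, `Union`, and `Join` evaluate their arguments at $(A,B,C)$ and act as usual, with `Join` using $\sim$ and $\uplus$.
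4. `Minus` and $\mathtt{Diff}_F$, applied to $Q_1$ and $Q_2$, keep each $\mu_1\in[\![Q_1]\!]^{A,B,C}$ that no $\mu_2\in[\![Q_2]\!]^{B,C,B}$ *blocks*. Blocking requires $\mu_1\sim\mu_2$. For `Minus` it also requires a shared variable. For $\mathtt{Diff}_F$ it also requires that $F$ is not false on $\mu_1\uplus\mu_2$.
5. The value of $\mathtt{Opt}_F$ is the union of the values of `Join` and $\mathtt{Diff}_F$.

The consequence operator of TS is $\Phi_{\mathcal P}(S)=[\![\mathcal P]\!]^{S,S,S}$.

## 4 Fragments and Fixpoint Semantics

### 4.1 Features

The *dependency graph* has an edge $g\to g'$ when an output of $g$ is an input of $g'$. A pattern is *acyclic* if this graph is. A subpattern is *dynamic* if it contains an active occurrence.

**Definition 3 (Features).** A variable $v$ of $\mathcal P$ is *forgotten* if $\mathcal P$ has a subpattern $\mathtt{Proj}_L(Q)$ with $Q$ dynamic and $v\notin L$. Let $w$ be the number of forgotten variables. The pattern has the feature

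- $\mathsf{Pr}$ if $w>0$;
- $\mathsf{Jn}$ if some `Join` or `Opt` has two dynamic arguments;
- $\mathsf{Ng}$ if some `Minus`, `Diff`, or `Opt` has a dynamic right argument.

Subpatterns of standard SPARQL contribute no features.

**Lemma 1.**

1. $[\![Q]\!]^{A,B,C}$ is monotone in $A$ and $C$, and antitone in $B$.
2. If $Q$ is not dynamic, its value is independent of the supplies. If $Q$ lacks $\mathsf{Ng}$, its value is independent of $B$ and $C$.
3. If $Q$ lacks $\mathsf{Jn}$, then $[\![Q]\!]^{A\cup A',B,C}=[\![Q]\!]^{A,B,C}\cup[\![Q]\!]^{A',B,C}$.

*Proof.* We use induction on $Q$. For (1), the only nontrivial case is a right argument evaluated at $(B,C,B)$. Its value is independent of $A$, monotone in $B$, and antitone in $C$, and blocking reverses these directions. Part (2) is immediate.

For (3), the value of an active occurrence is a union over its contexts, and `Filter`, `Proj`, and `Union` commute with unions. A `Join` has one argument independent of $A$, so it distributes over unions in the other. `Minus` and `Diff` select from their left argument by a test independent of $A$. The case of `Opt` follows. ∎

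### 4.2 Semantics

Let $\sigma$ assign to each occurrence a level in $\{0,\dots,m\}$, where $m\le|\mathcal P|$. It is given with the pattern. Let $\mathcal P^{\le i}$ result from replacing the occurrences of level above $i$ by a pattern with empty value. Put $S_{-1}=\emptyset$.

**Definition 4.**

1. *Single-pass semantics.* Here $\mathcal P$ is acyclic and $\sigma$ numbers its occurrences from $1$ in topological order. Put $S_i=\Phi_{\mathcal P^{\le i}}(S_{i-1})$. The value is $S_m$.
2. *Stratified semantics.* Put
$$\Psi_i(S)=[\![\mathcal P^{\le i}]\!]^{S\cup S_{i-1},\,S_{i-1},\,S_{i-1}},\qquad S_i=\mathrm{lfp}(\Psi_i).$$
The value is $S_m$.
3. *Well-founded semantics.* Put $\Gamma(J)=\mathrm{lfp}(S\mapsto[\![\mathcal P]\!]^{S,J,S})$. The value, that is, the set of true mappings, is $\mathrm{lfp}(\Gamma^2)$.
4. *Support semantics.* Evaluate $\mathcal P$ once, letting each occurrence $g$ denote $\{\theta\cup\nu\mid\theta:X\to U,\ \nu\in O_g(\theta)\}$.

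By Lemma 1, $\Gamma$ is antitone and all these fixpoints exist. The alternating sequence of TS, with $\Omega$ as candidate set, starts its true sets at $\Gamma(\Omega)$ and repeatedly applies $\Gamma^2$. Its limit is $\mathrm{lfp}(\Gamma^2)$, because $\emptyset\subseteq\Gamma(\Omega)\subseteq\Gamma^2(\emptyset)$.

**Remark 1.** Items 1–3 are the constructions of TS, with two conventions made explicit. In item 2, negative tests read the previous stratum, as in their proof of well-definedness. In item 3, nested negations alternate between the two supplies, which keeps $\Gamma$ antitone. Neither convention affects the patterns in our lower bounds. Our upper bounds hold for every $\sigma$, and hence for every stratification in the sense of TS.

Item 4 is our formalization of self-support without a proposal step. Under exact matching, the join of several occurrences contains precisely those mappings $\mu$ on their variables that satisfy $\mu|_Y\in O_g(\mu|_X)$ for each occurrence $g$. This is the self-support test of TS.

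**Proposition 1.** If $\mathcal P$ lacks $\mathsf{Ng}$, then $\mathrm{lfp}(\Phi_{\mathcal P})$ equals both its well-founded value and its stratified value for $\sigma\equiv0$.

*Proof.* By Lemma 1(2), both $\Psi_0$ and the operator defining $\Gamma(J)$ equal $\Phi_{\mathcal P}$. ∎

## 5 Executable Fixpoint Evaluation

Two bounds replace the candidate search. The first limits the depth of iteration, and the second limits the values that can appear. Both are proved in Appendix A.

**Theorem 1 (Number of rounds).** For every pattern and every level $i$,
$$\mathrm{lfp}(\Psi_i)=\Psi_i^{\tau}(\emptyset),\qquad\text{where }\tau=(2k+1)(|U|+1)^w.$$
In particular, $2k+1$ rounds suffice if $\mathcal P$ lacks $\mathsf{Pr}$.

Call $D\subseteq\Omega$ *closed* if $[\![Q]\!]^{A,B,C}\subseteq D$ for every subpattern $Q$ of every $\mathcal P^{\le i}$, every $A\subseteq D$, and all $B,C$. The set $\Omega$ is closed. Every iteration in items 1–3 of Definition 4 starts from $\emptyset$. Hence a closed set contains all their supplies and intermediate results.

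**Theorem 2 (Number of calls).** Let $\mathcal P$ be a fixed pattern that is acyclic or lacks $\mathsf{Pr}$. Even for long terms, there is a closed set of polynomial size that can be listed in logarithmic space. The model calls needed for items 1–3 of Definition 4 can be made in $k+1$ parallel batches of polynomial size.

TS assume that only finitely many terms are ever generated, and they propose relaxing this as future work. The proof of Theorem 2 does so for these patterns.

**Corollary 1.** Drop the length bound and the polynomial bound on responses. Assume only that each call returns a computable finite list and that the functions $\mathrm{rep}_v$ are computable. Evaluation under items 1–3 of Definition 4 remains decidable for patterns that are acyclic or lack $\mathsf{Pr}$. For some such environment, least-fixpoint evaluation is undecidable for a fixed pattern whose only feature is $\mathsf{Pr}$.

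## 6 Computational Complexity

For $K\subseteq\{\mathsf{Pr},\mathsf{Jn},\mathsf{Ng}\}$, consider the patterns whose features all lie in $K$. Completeness in data complexity means that every fixed pattern obeys the upper bound and that some fixed pattern is hard. All reductions use logarithmic space.

**Theorem 3.** In the cost model of Section 3, and without any coverage or exactness assumption, evaluation under Definition 4 has the following complexity.

| | Semantics | Patterns | Data, short terms | Data, long terms | Combined |
|---|---|---|---|---|---|
| 1 | single-pass | acyclic | in LOGSPACE | in LOGSPACE | PSPACE |
| 2 | stratified | $\mathsf{Pr}\notin K$ | in LOGSPACE | in LOGSPACE | PSPACE |
| 3 | stratified | $\mathsf{Pr}\in K$, $\mathsf{Jn}\notin K$ | NL | PSPACE | PSPACE |
| 4 | stratified | $\mathsf{Pr},\mathsf{Jn}\in K$ | PTIME | EXPTIME | EXPTIME |
| 5 | well-founded | $\mathsf{Ng}\in K$, $\mathsf{Pr}\notin K$ | PTIME | PTIME | EXPTIME |
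| 6 | well-founded | $\mathsf{Ng},\mathsf{Pr}\in K$ | PTIME | EXPTIME | EXPTIME |
| 7 | support | all | in LOGSPACE | in PH | PSPACE |

Entries without "in" are completeness results. Hardness holds for one fixed environment with exact matching and at most one response per call. The last column holds for both short and long terms. Moreover:

- **(a)** If $\mathsf{Ng}\notin K$, rows 2–4 also describe least-fixpoint and well-founded semantics.
- **(b)** For acyclic patterns in rows 1–6, the data upper bounds for short terms also hold for long terms.
- **(c)** The lower bounds for short terms and for combined complexity hold with $\ell=1$, a dependency graph without edges, and calls that always return the same term.
- **(d)** For short terms and any fixed bound on $w$, stratified evaluation is PSPACE-complete in combined complexity.
- **(e)** In row 7 with long terms, for every $j\ge1$ some fixed pattern is $\Pi_j^p$-hard.

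The proof is in Appendix B. The PTIME and PSPACE bounds of TS thus hold without coverage and exactness in rows 1 and 2, in row 3 for short terms or acyclic patterns, and in row 7 for short terms. In each of these cases, PTIME improves to LOGSPACE or NL in our cost model.

The bounds do not extend to the whole language. With long terms, rows 4 and 6 contain fixed patterns whose evaluation is not in PTIME, by the time hierarchy theorem. A PSPACE bound on combined complexity in any of rows 4–6 would imply PSPACE = EXPTIME.

**Remark 2.** Part (c) also constrains how the hypothesis of TS can be read. In those instances each component is a single occurrence, and one candidate covers all its outputs. If exactness concerns only the outputs of a component under a given outer binding, these instances satisfy it. The PSPACE bound for stratified patterns then fails unless PSPACE = EXPTIME. The hypothesis should therefore be understood globally, as saying that replacing components by summaries preserves the value of the whole pattern. Similarly, Example 1 shows that acyclicity alone does not make single-pass and least-fixpoint semantics agree.

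## 7 Conclusions and Future Work

The cost of generative SPARQL can be bounded from the syntax of a pattern, without assuming that a candidate search is exact. If no variable is forgotten, a stratum can only extend or normalize bindings, and stratified evaluation keeps the bounds of standard SPARQL. Forgetting variables, or recursing through negation, allows iteration of unbounded depth.

Our classification concerns classes defined by features, not individual patterns. It also leaves out the cost of computing similarity representatives. Including that cost, when the similarity classes depend on the terms generated so far, is a natural next problem.

# Extended Proofs

## A Fixpoint Evaluation

### A.1 Proof of Theorem 1

Let $Z$ be the set of variables that are not forgotten. Write $\lambda\sqsubseteq\mu$ if every $v\in Z\cap\mathrm{dom}\,\lambda$ is bound by $\mu$ and satisfies
$$\mu(v)\in\{\lambda(v),\mathrm{rep}_v(\lambda(v))\}.$$
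This relation is reflexive, and it is transitive because $\mathrm{rep}_v$ is idempotent. If $\mu_1\sim\mu_2$, then both mappings are below $\mu_1\uplus\mu_2$. Put $A{\downarrow}\mu=\{\lambda\in A\mid\lambda\sqsubseteq\mu\}$ and $J=S_{i-1}$.

*Step 1: a mapping depends only on contexts below it.* We show by induction on the subpattern $Q$ of $\mathcal P^{\le i}$ that
$$\mu\in[\![Q]\!]^{A,J,J}\ \Longrightarrow\ \mu\in[\![Q]\!]^{A{\downarrow}\mu,J,J}.\tag{1}$$
This is trivial if $Q$ is not dynamic. Otherwise there are the following cases.

- *Active occurrence.* We have $\mu=\lambda\uplus\nu$ for a context $\lambda\in A$, and $\lambda\sqsubseteq\mu$.
- *Join.* We have $\mu=\mu_1\uplus\mu_2$, and both $A{\downarrow}\mu_1$ and $A{\downarrow}\mu_2$ lie in $A{\downarrow}\mu$. Apply the induction hypothesis and Lemma 1(1).
- *Projection.* We have $\mu=\mu'|_L$ with $Z\subseteq L$. Thus $\mu'\sqsubseteq\mu$, and the same argument applies.
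- *Filter and Union.* The mapping $\mu$ itself comes from an argument.
- *Minus and Diff.* The mapping $\mu$ comes from the left argument. The right argument is evaluated at $(J,J,J)$ regardless of $A$.
- *Opt.* Combine the cases of `Join` and `Diff`.

*Step 2: late mappings give long chains.* The *rank* of $\mu\in\mathrm{lfp}(\Psi_i)$ is the least $j$ with $\mu\in\Psi_i^j(\emptyset)$. If $\mu$ has rank $j\ge2$, then some $\lambda\sqsubseteq\mu$ has rank $j-1$. Otherwise
$$(\Psi_i^{j-1}(\emptyset)\cup J){\downarrow}\mu\ \subseteq\ \Psi_i^{j-2}(\emptyset)\cup J,$$
and (1) with monotonicity would give $\mu\in\Psi_i^{j-1}(\emptyset)$. A mapping of rank $j$ therefore ends a chain $\mu_1\sqsubseteq\dots\sqsubseteq\mu_j$ of distinct mappings.

*Step 3: chains are short.* Let $h(\mu)$ be the sum, over $v\in Z\cap\mathrm{dom}\,\mu$, of $2$ if $\mathrm{rep}_v$ fixes $\mu(v)$ and of $1$ otherwise. Then $0\le h(\mu)\le 2k$. If $\lambda\sqsubseteq\mu$, then $h(\lambda)\le h(\mu)$, and equality forces $\lambda|_Z=\mu|_Z$.

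Members of a chain with the same value of $h$ thus differ only on the $w$ forgotten variables. There are at most $(|U|+1)^w$ of them for each value. Every rank is therefore at most $(2k+1)(|U|+1)^w$. ∎

### A.2 Proof of Theorem 2

Let $W_0$ be the set of RDF terms of $\mathcal G$. Given $W_e$, put $W_e^v=W_e\cup\mathrm{rep}_v(W_e)$. *Batch* $e$ computes $O_g(\theta)$ for every occurrence $g$ and every $\theta$ with $\theta(x)\in W_e^x$ for all inputs $x$. Let $W_{e+1}$ consist of $W_e$ and all terms returned in this batch. The sets $W_e^v$ increase with $e$ and are closed under $\mathrm{rep}_v$.

We define a number $d(\mu,v)\le k$ in one of two ways.

- If $\mathcal P$ is acyclic, let $d(\mu,v)=\rho(v)$. Here $\rho(v)=0$ if $v$ is not an output. Otherwise $\rho(v)$ is one more than the largest $\rho(x)$ over the inputs $x$ of occurrences with output $v$, where $\max\emptyset=0$. A cycle in this recursion would give a cycle in the dependency graph. So $\rho$ is well defined and at most $k$.
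- Otherwise $\mathcal P$ lacks $\mathsf{Pr}$, and we let $d(\mu,v)=|\mathrm{dom}\,\mu|$.

Let
$$D=\{\mu\in\Omega\mid \mu(v)\in W^v_{d(\mu,v)}\text{ for all }v\in\mathrm{dom}\,\mu\}.$$
We prove by induction on subpatterns that $D$ is closed.

*BGP.* All values lie in $W_0$.

*Join.* Let $\mu=\mu_1\uplus\mu_2$ with $\mu_1,\mu_2\in D$. Each value $\mu(v)$ equals $\mu_j(v)$ or $\mathrm{rep}_v(\mu_j(v))$ for some $j$, and $d(\mu,v)\ge d(\mu_j,v)$. Hence $\mu\in D$.

*Occurrence.* Let $\mu=\lambda\uplus\nu$ with $\lambda\in D$, where $\lambda=\emptyset$ for an inactive occurrence. Variables of $\lambda$ are treated as for `Join`. For $v\in Y\setminus\mathrm{dom}\,\lambda$, put $e=d(\mu,v)-1\ge0$. Under both definitions, $d(\lambda,x)\le e$ for every input $x$. So the call belongs to batch $e$, and $\mu(v)\in W_{e+1}$.

*Projection.* In the acyclic case, $D$ is closed under restriction. In the other case, a projection of a dynamic subpattern changes no mapping. A subpattern that is not dynamic binds each $v$ within $W_1^v$, by an immediate induction, and all such mappings lie in $D$.

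*Other operators.* `Filter`, `Union`, `Minus`, and `Diff` return only mappings of arguments evaluated at $(A,B,C)$. `Opt` combines `Join` and `Diff`.

For fixed $\mathcal P$, a list of $W_{e+1}$ is computable in logarithmic space from the instance and a list of $W_e$. A constant number of such computations can be composed in logarithmic space. Hence $W_k$ and $D$ have polynomial size and can be listed in logarithmic space. Every call on a context in $D$ occurs in one of the batches $0,\dots,k$. ∎

## B Complexity

### B.1 Upper Bounds

We work within a closed set $D$ and reject if $\mu\notin D$. There are two settings.

- *Small setting.* The pattern is fixed. Either terms are short and $D=\Omega$, or Theorem 2 provides $D$. Then $D$ can be listed in logarithmic space, and a mapping is named by its position, using $s=O(\log n)$ bits.
- *Large setting.* The instance is arbitrary and $D=\Omega$. A mapping takes $s=n^{O(1)}$ bits.

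An *elementary test* checks, for given mappings, a BGP, a filter, a restriction, a union $\uplus$, blocking, or whether an occurrence produces $\mu$ from the context $\lambda$. These tests take logarithmic space in the small setting and polynomial time in the large one.

**Lemma 2.** Suppose a set is defined by $r$ successive passes, each of whose supplies is a union of results of earlier passes. Membership in it is in LOGSPACE in the small setting if $r$ is constant. It is in PSPACE in the large setting if $r$ is polynomial.

*Proof.* Each clause of Definition 2 expresses membership through a bounded number of quantifiers over $D$, elementary tests, and membership in the arguments or supplies. Evaluate these conditions recursively, looping over $D$ and reusing space. Answer a supply test by recursing into the earlier passes. The stack has depth $O(r|\mathcal P|)$, and each frame has $O(s+\log n)$ bits. ∎

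**Lemma 3.** If $\mathcal P$ lacks $\mathsf{Jn}$, stratified evaluation is in NL in the small setting and in PSPACE in the large setting.

*Proof.* Lemma 1(3) gives
$$\Psi_i(S)=\Psi_i(\emptyset)\cup\bigcup_{\lambda\in S}\Psi_i(\{\lambda\}).$$
Thus $S_i$ is the set of nodes reachable from $\Psi_i(\emptyset)$ in the graph on $D$ with an edge $\lambda\to\mu$ whenever $\mu\in\Psi_i(\{\lambda\})$. Testing a source or an edge takes one pass, with membership tests in $S_{i-1}$.

In the small setting, suppose inductively that membership in $S_{i-1}$ is in NL. The class NL is closed under complement (Immerman 1988; Szelepcsényi 1988) and under quantification over polynomially many elements. So the source and edge tests are in NL, and guessing a path puts $S_i$ in NL. The number of levels is constant.

In the large setting, the algorithm of Savitch (1970) decides reachability in space $O(s^2)$ plus the space of one edge test. Each of the $m+1$ levels therefore adds only polynomial space to that of the previous level. ∎

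**Lemma 4.** Stratified and well-founded evaluation are in PTIME in the small setting and in EXPTIME in the large setting.

*Proof.* A pass at $(A,B,C)$ evaluates subpatterns only at $(A,B,C)$, $(B,C,B)$, and $(C,B,C)$. Tabulating these values bottom-up takes time polynomial in $n+|D|$. Each least fixpoint needs at most $|D|+1$ iterations. Stratified semantics has $m+1$ successive fixpoints, and well-founded semantics nests fixpoints to depth two. The total time is polynomial in $n+|D|$. ∎

### B.2 Source Problems

An *AND-OR system* consists of a finite set $V$, two functions $f_0,f_1:V\to V$, and subsets $V_\top,V_\vee,V_\wedge$ of $V$. Let $\mathit{Win}$ be the least fixpoint of
$$T(I)=V_\top\cup\{c\in V_\vee\mid f_0(c)\in I\text{ or }f_1(c)\in I\}\cup\{c\in V_\wedge\mid f_0(c),f_1(c)\in I\}.$$
We use two standard facts.

**(F1)** For explicitly listed systems, membership in $\mathit{Win}$ is PTIME-hard, since it includes the monotone circuit value problem (Goldschlager 1977). With $V_\wedge=\emptyset$ it is NL-hard, since it includes reachability in graphs of out-degree two.

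**(F2)** Some one-tape alternating machine that never leaves its input cells accepts an EXPTIME-complete language. This follows by padding from the equality of alternating polynomial space and EXPTIME (Chandra, Kozen, and Stockmeyer 1981). Likewise, some deterministic machine of this kind accepts a PSPACE-complete language, and we may give it a unique accepting configuration for each input length.

In (F2), we let every configuration have two successors, possibly equal, with halting configurations as their own successors. On inputs of length $N$, configurations are words in $\Delta^N$ for a fixed alphabet $\Delta$, where the letter under the head also carries the state. Letter $j$ of the successor $f_i(c)$ is a fixed function of the letters $j-1,j,j+1$ of $c$, with end markers at the borders. Defining this function arbitrarily on malformed windows extends $f_i$ to all of $V=\Delta^N$.

Let $V_\top$, $V_\vee$, and $V_\wedge$ be the sets of words that contain an accepting, an existential, and a universal state, respectively. The machine accepts exactly when its initial configuration $c_0$ lies in $\mathit{Win}$.

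All reductions below use exact matching. Each prompt template names the operation to be performed, so a single model computable in logarithmic space serves all of them. In every pattern, each input variable also occurs outside its occurrence of `GenOp`, as well-formedness in TS requires.

### B.3 Lower Bounds with One Generated Term

**Lemma 5.** The following hold with $\ell=1$, no dependency edges, and calls that always return the same term.

1. With $\mathsf{Pr}$ alone, least-fixpoint evaluation is NL-hard in data complexity.
2. With $\mathsf{Pr}$ and $\mathsf{Jn}$, it is PTIME-hard in data complexity and EXPTIME-hard in combined complexity.
3. With $\mathsf{Ng}$ alone, well-founded evaluation is PTIME-hard in data complexity and EXPTIME-hard in combined complexity.

*Proof. Step 1: presenting a system.* Represent nodes by tuples of RDF terms, and let $\bar x,\bar y$ be disjoint variable tuples of that length. We need standard SPARQL patterns with the following values, for $a\in\{\top,\vee,\wedge\}$ and $i\in\{0,1\}$:
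$$\begin{aligned}
\mathit{Lab}_a&:\ \{\bar x\mapsto c\mid c\in V_a\},&
E_i&:\ \{(\bar x\mapsto c,\ \bar y\mapsto f_i(c))\mid c\in V\},\\
\mathit{All}&:\ \{\bar y\mapsto c\mid c\in V\},&
E_=&:\ \{(\bar x\mapsto c,\ \bar y\mapsto c)\mid c\in V\}.
\end{aligned}$$

For (F1), tuples have length one. The graph lists these relations under separate predicates, and each pattern is a fixed triple pattern.

For (F2), tuples have length $N$ and $\mathcal G=\{(b,\texttt{:is},\texttt{:letter})\mid b\in\Delta\}$. Each pattern filters a BGP that lets its variables range over $\Delta$. The filter of $E_i$ is a conjunction over positions $j$ of a constant-size disjunction, which lists the possible windows together with the resulting value of $y_j$. The filter of $E_=$ is $\bigwedge_j x_j=y_j$. The filter of $\mathit{Lab}_a$ is a disjunction of tests $x_j=b$. Each filter has $O(N)$ atoms, and all its variables are bound.

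Let $r_x$ and $r_y$ be occurrences with inputs $x_1$ and $y_1$, respectively. Both have the same fresh output variable $t$ and always return the term $1$. There are no dependency edges. Put
$$R_i=E_i\bowtie r_y,\qquad R_==E_=\bowtie r_x.$$

All supplies below contain only mappings with domain $\bar x$ or $\bar y$. For such a supply $S$, write $S_x$ and $S_y$ for the two sets of nodes it represents. On $S$, the pattern $R_i$ selects the pairs $(c,f_i(c))$ with $f_i(c)\in S_y$. The pattern $R_=$ selects the pairs $(c,c)$ with $c\in S_x$. Both add the binding $t\mapsto1$.

*Step 2: projection and joins.* Let $Q_i=\mathtt{Proj}_{\bar x}(R_i)$ and
$$\mathcal P^+=\mathit{Lab}_\top\ \cup\ \big(\mathit{Lab}_\vee\bowtie(Q_0\cup Q_1)\big)\ \cup\ \big(\mathit{Lab}_\wedge\bowtie Q_0\bowtie Q_1\big)\ \cup\ \mathtt{Proj}_{\bar y}(R_=).$$
Its consequence operator satisfies $\Phi(S)_x=T(S_y)$ and $\Phi(S)_y=S_x$. Hence $\Phi^{2j}(\emptyset)_x=T^j(\emptyset)$ for all $j$, and $\mathrm{lfp}(\Phi)_x=\mathit{Win}$. Facts (F1) and (F2) give part 2.

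If $V_\wedge=\emptyset$, we can delete the third branch. This removes $\mathsf{Jn}$ and gives part 1.

*Step 3: negation.* Let
$$\mathcal P^-=\mathit{Lab}_\top\ \cup\ (\mathit{Lab}_\vee-R_0)\ \cup\ (\mathit{Lab}_\vee-R_1)\ \cup\ \big(\mathit{Lab}_\wedge-(R_0\cup R_1)\big)\ \cup\ (\mathit{All}-R_=).$$
Its only feature is $\mathsf{Ng}$. Every occurrence lies under exactly one negation and so reads $J$ in the computation of $\Gamma(J)$. Therefore
$$\Gamma(J)_x=T(V\setminus J_y),\qquad\Gamma(J)_y=V\setminus J_x.$$
It follows that $\Gamma^2(J)_x=T(J_x)$, and so $\mathrm{lfp}(\Gamma^2)_x=\mathit{Win}$. Facts (F1) and (F2) give part 3. ∎

### B.4 Lower Bounds with Long Terms

**Lemma 6.** For long terms, there are fixed patterns whose evaluation is

1. PSPACE-hard under least-fixpoint semantics, with $\mathsf{Pr}$ alone;
2. EXPTIME-hard under least-fixpoint semantics, with $\mathsf{Pr}$ and $\mathsf{Jn}$;
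3. EXPTIME-hard under well-founded semantics, with $\mathsf{Pr}$ and $\mathsf{Ng}$.

*Proof.* Take a machine from (F2). Let $\ell=N$, and let $\mathcal G$ be the single triple $(\texttt{:in},\texttt{:conf},c_0)$, with $c_0$ written as a literal. Let $\mathit{In}$ be the triple pattern that binds $q$ to this literal.

Write $\langle u\to\bar v:e(c)\rangle$ for an occurrence with input $u$ and outputs $\bar v$ that, given the word $c$, returns the tuple $e(c)$ of generated terms. Write $[u\to\bar v:e(c)]$ for its projection to $\bar v$.

All supplies below consist of mappings that bind one variable. Let $S_u$ be the set of words bound to $u$ in $S$. Then $[u\to\bar v:e(c)]$ has the value $\{\bar v\mapsto e(c)\mid c\in S_u\}$.

*Step 1: reachable configurations.* Let
$$\mathit{Run}=\mathit{In}\ \cup\ [q\to p:c]\ \cup\ [p\to q:f_0(c)]\ \cup\ [p\to q:f_1(c)].$$
In its least fixpoint $S$, the set $S_p$ is the set $V'$ of configurations reachable from $c_0$. For the deterministic machine, asking whether the accepting configuration lies in $S_p$ proves part 1.

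*Step 2: projection and joins.* Now use the alternating machine. The set $V'$ is closed under $f_0$ and $f_1$. So the operator $T'(I)=T(I)\cap V'$ on subsets of $V'$ has the least fixpoint $\mathit{Win}\cap V'$.

Let $H_a=[p\to x,y,z:(c,f_0(c),f_1(c))]$, where the model returns nothing if $c\notin V_a$. Put
$$M_0=\mathtt{Proj}_{y}\langle y\to z:c\rangle,\qquad M_1=[y\to z:c].$$
These two patterns return the words of $S_y$, bound to $y$ and to $z$, respectively. Consider
$$\mathit{Run}\ \cup\ \mathtt{Proj}_x\Big(H_\top\cup\big(H_\vee\bowtie(M_0\cup M_1)\big)\cup\big(H_\wedge\bowtie M_0\bowtie M_1\big)\Big)\ \cup\ [x\to y:c].$$

Only $\mathit{Run}$ contributes mappings on $p$ and $q$, and it reads no others. The least fixpoint $S$ thus satisfies $S_p=V'$, $S_x=T'(S_y)$, and $S_y=S_x$. Hence $S_x\supseteq\mathrm{lfp}(T')$. Conversely, by induction, the $x$-part and the $y$-part of every iterate lie in $\mathrm{lfp}(T')$. So $c_0\in S_x$ exactly when the machine accepts, which proves part 2.

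*Step 3: projection and negation.* Consider the join-free pattern
$$\begin{aligned}\mathit{Run}\ &\cup\ \mathtt{Proj}_x\Big(H_\top\cup(H_\vee-M_0)\cup(H_\vee-M_1)\cup\big(H_\wedge-(M_0\cup M_1)\big)\Big)\\&\cup\ \big([p\to y:c]-[x\to y:c]\big).\end{aligned}$$
In the computation of $\Gamma(J)$, the occurrences with input $p$ or $q$ read the current iterate. Those with input $x$ or $y$ read $J$. Therefore
$$\Gamma(J)_p=V',\qquad\Gamma(J)_x=T'(V'\setminus J_y),\qquad\Gamma(J)_y=V'\setminus J_x.$$
By induction, $\Gamma^{2j}(\emptyset)_x=(T')^j(\emptyset)$. So $\{x\mapsto c_0\}$ is true exactly when the machine accepts, which proves part 3. ∎

**Remark 3.** The well-founded lower bounds also hold for patterns that are non-stratified in the sense of TS. Add a union branch
$$Q_\emptyset-(\langle u\to v:1\rangle\cup\langle v\to u:1\rangle),$$
where $u,v$ are fresh variables and $Q_\emptyset$ is a BGP without matches. This creates a negative dependency cycle and changes neither the value nor the features.

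**Lemma 7.** For long terms and each $j\ge1$, support evaluation of some fixed pattern is $\Pi_j^p$-hard.

*Proof.* Consider sentences $\neg\exists b_1\neg\exists b_2\cdots\neg\exists b_j\,\varphi$, where $\varphi$ is a Boolean formula over $j$ blocks $b_i$ of $N$ variables each. Deciding their truth is $\Pi_j^p$-complete (Stockmeyer 1976). Store $\varphi$, with its blocks, as a literal of $\mathcal G$, and let $\ell=N$. A generated bit string of length $N$ encodes an assignment to a block. Every other term encodes the all-zero assignment.

For $0\le i\le j$, let $\mathit{any}_i$ be an occurrence with inputs $q,x_1,\dots,x_i$ that always returns $t\mapsto1$. Let $\mathit{chk}$ have inputs $q,x_1,\dots,x_j$. It returns $t\mapsto1$ if the encoded assignments satisfy the formula bound to $q$, and nothing otherwise. Put
$$Q_j=\mathit{any}_j\bowtie\mathit{chk},\qquad Q_{i-1}=\mathit{any}_{i-1}-Q_i.$$
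A mapping of $\mathit{any}_{i-1}$ belongs to $Q_{i-1}$ exactly when no value of $x_i$ extends it to a mapping of $Q_i$. Thus $\{q\mapsto\varphi,\ t\mapsto1\}$ belongs to $Q_0$ exactly when the sentence is true. ∎

### B.5 Proof of Theorem 3

*Upper bounds.* The small setting applies to data complexity whenever terms are short. By Theorem 2, it also applies in rows 1–6 whenever the pattern is acyclic or lacks $\mathsf{Pr}$. In all other cases we use the large setting.

Row 1 consists of $m+1$ passes. By Theorem 1, row 2 consists of at most $(m+1)(2k+1)$ passes. Lemma 2 gives both rows. Lemma 3 gives row 3, and Lemma 4 gives rows 4–6. The choice of settings also proves (b).

For (d), short terms make $|U|$ polynomial in $n$. With $w$ bounded, Theorem 1 leaves polynomially many passes, and Lemma 2 applies.

Row 7 is one pass over $D=\Omega$, in which membership in an occurrence is tested by one call. The recursion of Lemma 2 gives the LOGSPACE and PSPACE bounds. For a fixed pattern, this recursion has a constant number of quantifiers over mappings of polynomial size, and its tests take polynomial time. This gives PH.

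*Lower bounds.* Patterns without `GenOp` have no features. Under exact matching, every semantics in Definition 4 gives them their standard SPARQL value. Evaluating them is PSPACE-hard in combined complexity (Pérez, Arenas, and Gutierrez 2009; Schmidt, Meier, and Lausen 2010). This gives the PSPACE lower bounds in the last column and in (d).

The least-fixpoint patterns of Lemmas 5 and 6 lack $\mathsf{Ng}$ and have no negative dependency edges. So $\sigma\equiv0$ is a stratification, and Proposition 1 transfers their hardness to stratified semantics. Lemma 5 now gives the remaining lower bounds for short terms and for combined complexity, and it proves (c). It also gives the entry for long terms in row 5. Lemma 6 gives the entries for long terms in rows 3, 4, and 6, and Lemma 7 gives (e).

Finally, (a) follows from Proposition 1, since the upper bounds hold for every $\sigma$ and the hard patterns of rows 2–4 lack $\mathsf{Ng}$. ∎

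### B.6 Proof of Corollary 1

The proof that $D$ is closed in Appendix A.2 uses no bound on the length or the number of responses. Under the assumptions of the corollary, each $W_e$ is finite and computable, and so is $D$. The tabulation in Lemma 4 then decides evaluation under items 1–3 of Definition 4.

For undecidability, use the pattern $\mathit{Run}$ from Lemma 6. Let $f_0=f_1$ be the successor function of a universal machine that erases its tape before halting. Write configurations without superfluous blanks, so that the halting configuration $c_{\mathrm{halt}}$ is unique. Then $\{p\mapsto c_{\mathrm{halt}}\}$ belongs to the least fixpoint exactly when the machine halts from $c_0$. ∎
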